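# The Complexity of Testing Dyadic and Other Sparsely Grained Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

An $m$-grained distribution describes the color of a random ball in an urn of $m$ balls. We ask how the complexity of testing this property changes when the multiplicity of each color must belong to a prescribed set $S$, and we answer the question, up to a constant factor, for a wide class of sets. The complexity is $\Theta(m/\log m)$ when $S$ is the set of squares, just as in the unrestricted case, but it is $\Theta(m/\log^2 m)$ for the cubes. Our main result is that testing whether a distribution over $[n]$ is *dyadic* (i.e., all its nonzero probabilities are powers of two) has sample complexity

$$\Theta\left(\frac{n\sqrt{\log n}}{\epsilon\cdot 2^{\sqrt{(\log_2 n)/2}}}+\frac{\sqrt n}{\epsilon^2}\right).$$

Thus, for constant $\epsilon$, the complexity of this classical property lies above $n^c$ for every $c<1$ and below $n/\log^C n$ for every $C$.

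## 1 Introduction

This paper determines the sample complexity of testing whether all the probabilities of a distribution belong to a given sparse set. Goldreich and Ron [10] proved a nearly linear lower bound when the allowed probabilities are all the multiples of $1/m$. We show how the complexity falls as these values are thinned out. We begin by recalling the model.

### 1.1 The model, in brief

The distance between distributions $P$ and $Q$ over $[n]$ is their total variation distance, $\frac12\sum_x|P(x)-Q(x)|$. A distribution is *$\epsilon$-far* from a set of distributions if its distance from each member exceeds $\epsilon$, and is *$\epsilon$-close* to the set otherwise.

**Definition 1** (testers): *An $\epsilon$-tester for a set $\mathcal D$ of distributions over $[n]$ is a randomized algorithm that receives independent samples of an unknown $P$. It must accept with probability at least $2/3$ if $P\in\mathcal D$, and reject with probability at least $2/3$ if $P$ is $\epsilon$-far from $\mathcal D$. The sample complexity of $\epsilon$-testing $\mathcal D$ is the least number of samples for which such an algorithm exists.*

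All our properties are *label-invariant*, that is, closed under permutations of the domain. By the work of Valiant and Valiant [13], $O(\epsilon^{-2}n/\log n)$ samples suffice for each such property (see [9, Cor. 11.28]). We call this the *generic bound*.

### 1.2 Our results

Given $m$, call $w_x=m\cdot P(x)$ the *weight* of $x$. The distribution $P$ is *$m$-grained* [8] if all weights are integers. Testing this property requires $\Omega(m^c)$ samples for every $c<1$ [10], and in fact $\Omega(m/\log m)$ samples, as shown by Canonne, Sen and Yang [5].

The proof in [10] rests on a polynomial that has to change sign between allowed and forbidden weights. This suggests that the difficulty of the problem is governed by how densely the allowed weights are placed, and leads to the following definition.

**Definition 2** (restricted multiplicities): *For a set $S$ of positive integers, a distribution is $(m,S)$-grained if all its weights belong to $S\cup\{0\}$. A distribution is dyadic if each of its nonzero probabilities is an integer power of two.*

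Dyadic distributions are those that are $(m,\{1,2,4,\ldots\})$-grained for some power of two $m$. They are the equality case of the source coding theorem: a distribution is dyadic if and only if the expected length of its Huffman code equals its entropy [6, Chap. 5].

For constant $\epsilon$, the known bounds that apply directly to this property are the generic bound and an $\Omega(n^{2/3})$ bound of Canonne [10, Apdx. A]. Neither is tight.

**Theorem 3** (main result): *There is a constant $\epsilon_0>0$ such that, for all $n\ge2$ and $\epsilon\in(0,\epsilon_0]$, the sample complexity of $\epsilon$-testing whether a distribution over $[n]$ is dyadic is*

$$\Theta\left(\frac{L}{2^{L}}\cdot\frac n\epsilon+\frac{\sqrt n}{\epsilon^2}\right),\qquad\text{where } L=\sqrt{\tfrac12\log_2 n}.$$

*The implied constants are absolute.*

Lower bounds of a similar shape were proved for estimating support size and entropy [12, 15], but the true complexity of those tasks turned out to be $\Theta(n/\log n)$ [13]. We know of no natural property whose complexity was previously shown to be both $n^{1-o(1)}$ and $n/(\log n)^{\omega(1)}$.

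The factor $L/2^L$ is an instance of a general formula. Call an infinite set $S=\{1=a_1<a_2<\cdots\}$ of integers *regular* if

1. there is a constant $B$ such that $a_{i+1}\le B\cdot a_i$ for all $i$, and
2. $a_i/(i-1)^2$ is non-decreasing from some point on.

That is, $S$ grows at most exponentially, and slightly faster than the squares. Define

$$\Pi_k=\prod_{i=1}^k\frac{a_k}{a_i}\qquad\text{and}\qquad k(m)=\max\{k:\Pi_k^4\le m\}.\tag{1}$$

**Theorem 4** (regular sets): *For every regular $S$ there is $\epsilon_0>0$ such that the following holds for every $\epsilon\in(0,\epsilon_0]$, every $m\ge m_0(S,\epsilon)$, and every $n\ge 2m$. The sample complexity of $\epsilon$-testing whether a distribution over $[n]$ is $(m,S)$-grained is*

$$\Theta\left(m\cdot\frac{k}{a_k}\right),\qquad\text{where } k=k(m).$$

*The implied constants depend only on $S$.*

The following consequences are derived in Appendix B.

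**Corollary 5** (a range of complexities): *For each set $S$ below and every sufficiently small constant $\epsilon$, the sample complexity of $\epsilon$-testing $(m,S)$-grained distributions over $[2m]$ is as stated.*

1. *For $S=\{\lfloor i^\alpha\rfloor:i\ge1\}$ with $1\le\alpha\le2$, it is $\Theta(m/\log m)$.*
2. *For $S=\{\lfloor i^\alpha\rfloor:i\ge1\}$ with $\alpha>2$, it is $\Theta(m/(\log m)^{\alpha-1})$.*
3. *For $S=\{\lfloor 2^{i^\beta}\rfloor:i\ge0\}$ with $0<\beta\le1$, it is $m/2^{\Theta((\log m)^{\beta/(1+\beta)})}$.*

The case $\alpha=1$ is the theorem of [5]. By Items 1 and 2, its full strength survives when only squares are allowed, and is lost at every higher power.

**Techniques and earlier work.** Our testers use a linear statistic of the kind used by Wu and Yang [17, 18], who also exploited integrality by interpolating at integer weights [17]. We apply it to the square of an entire function that vanishes on $S$. Squaring a polynomial that vanishes on the allowed values is a classical device in the moment problem, and for a single allowed value it is close to the tester of Batu and Canonne [3].

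Our lower bounds follow [10] in assigning interlaced weights to the two hard distributions. Explicit moment matching on geometrically growing weights appears in Raskhodnikova, Ron, Shpilka and Smith [12]. We also hide discrepancies behind heavy elements common to both distributions, an idea from closeness testing [4, 15]. What is new is a pair of estimates (Lemma 7 and Claim 10) showing that the same product $\Pi_k$ controls both sides, tightly enough to determine the complexity up to a constant.

Recent testers for support size [7, 16, 1] also beat the generic bound. There the gain is in the dependence on $\epsilon$, whereas here it is in the dependence on $n$.

## 2 Proof of the upper bounds

Throughout the paper, $S$ is regular and constants may depend on it. Regularity implies that $B\ge2$, that $a_i\le B^{i-1}$, and that $a_i/i^2$ is eventually non-decreasing (so $a_i=\Omega(i^2)$). Also, $\Pi_k$ increases with $k$ and is at least $a_k$. Hence $k(m)\to\infty$ and $a_{k(m)}\le m^{1/4}$. We write $d(w)$ for the distance from $w$ to $S\cup\{0\}$.

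We use Poisson sampling. If the number of samples is $\mathrm{Poi}(\lambda m)$, then the numbers $N_x$ of occurrences of the elements are independent, with $N_x\sim\mathrm{Poi}(\lambda w_x)$. In all our uses $\lambda m\to\infty$, so the sample size lies in $[\lambda m/2,2\lambda m]$ with probability $1-o(1)$. Passing to and from a fixed sample size therefore costs a factor of two.

The following comparison with the squares is proved in Appendix A.

**Claim 6** (two products): *Let $0<y_1<y_2<\cdots$ be such that $y_i/i^2$ is eventually non-decreasing. Then there is $\kappa>0$ such that, for all $j\ge1$,*

$$\prod_{i<j}\left(\frac{y_j}{y_i}-1\right)\ge\kappa\binom{2j}{j}\qquad\text{and}\qquad\prod_{i>j}\left(1-\frac{y_j}{y_i}\right)\ge\kappa\binom{2j}{j}^{-1}.$$

### 2.1 The statistic

Since $\sum_i1/a_i<\infty$, the functions

$$A(w)=\prod_{i\ge1}\left(1-\frac w{a_i}\right)\qquad\text{and}\qquad f(w)=w\cdot A(w)^2$$

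are entire. On $[0,\infty)$, the function $f$ is non-negative and vanishes exactly on $S\cup\{0\}$.

**Lemma 7** (a bounded estimator): *Let $k$ be sufficiently large, and let $\lambda=8Bk/a_k$. There is a function $g$ on the non-negative integers such that $g(0)=0$,*

$$\mathrm E[g(\mathrm{Poi}(\lambda w))]=e^{-\lambda w}f(w)\ \text{ for all } w\ge0,\qquad\text{and}\qquad\sup_j|g(j)|\le\frac{4B^2\,\Pi_k^2}{a_k}.$$

**Proof:** Write $f(w)=\sum_{j\ge1}c_jw^j$ and set $g(j)=c_j\,j!/\lambda^j$, with $g(0)=0$. The identity for the expectation is immediate.

The signs of the $c_j$'s alternate, so $\sum_j|c_j|r^j=r\cdot A(-r)^2$ for $r>0$. Fix $j\ge1$ and take $r=j/\lambda\le ja_k$. Using $j!\le e\sqrt j\,(j/e)^j$ and $e\cdot j^{3/2}e^{-j/2}\le4$, we get

$$|g(j)|\le\frac{j!}{j^j}\cdot r\cdot A(-r)^2\le4a_k\cdot\left(A(-r)\,e^{-j/4}\right)^2.\tag{2}$$

Let $u=r/a_k=j/(8Bk)$, and let $h$ be the number of indices $i$ with $a_i\le a_k/B$. For $i\le k$, write

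$$1+\frac r{a_i}=\frac{a_k}{a_i}\cdot\left(\frac{a_i}{a_k}+u\right).$$

The last factor is at most $e^{Bu}$, and is at most $e^{Bu}/B$ when $i\le h$. The indices above $k$ satisfy $\sum_{i>k}r/a_i\le u\sum_{i>k}k^2/i^2\le uk$. Hence

$$A(-r)\le\Pi_k\,B^{-h}\,e^{(B+1)ku}\le\Pi_k\,B^{-h}\,e^{j/4}.$$

Finally, $B^h\ge a_{h+1}>a_k/B$. Substituting in Eq. (2) completes the proof. ■

Given $\mathrm{Poi}(\lambda m)$ samples, our statistic is $Z=\sum_xg(N_x)$. Since $g(0)=0$ and $\sum_x\Pr[N_x>0]\le\min(n,\lambda m)$, we have

$$\mathrm E[Z]=\sum_xe^{-\lambda w_x}f(w_x)\qquad\text{and}\qquad\mathrm{Var}[Z]=O\left(\frac{\Pi_k^4}{a_k^2}\cdot\min(n,\lambda m)\right).\tag{3}$$

Every term of the expectation is non-negative. The factor $e^{-\lambda w_x}$ makes $Z$ insensitive to heavy elements, so these are checked separately.

### 2.2 The upper bound of Theorem 3

Here $a_i=2^{i-1}$, $B=2$ and $\Pi_k=2^{k(k-1)/2}$. Set $k=k(n)=L+O(1)$ and $\lambda=16k/a_k=\Theta(L/2^L)$. Let $m$ be the power of two in $[2^{17}n/\epsilon,\,2^{18}n/\epsilon)$.

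We may assume that $n$ is large, since for bounded $n$ one can learn $P$ from $O(1/\epsilon^2)$ samples. All $o(1)$ terms in this subsection are uniform in $\epsilon$. Call $x$ *light* if $\lambda w_x\le k^2/2$.

**Claim 8** (light elements are detected): *If $0\le\lambda w\le k^2/2$, then $e^{-\lambda w}f(w)\ge2^{-14}(d(w)-1)$.*

**Proof:** We may assume that $d=d(w)>1$, so $2^j\le w<2^{j+1}$ for some $j\ge0$. Recall that $\prod_{t\ge1}(1-2^{-t})>1/4$, and split $|A(w)|=\prod_{i\ge0}|1-w/2^i|$ into three parts.

- The factors with $i<j$ contribute at least $\prod_{t=1}^j(2^t-1)\ge2^{j(j+1)/2}/4$.
- The factors with $i\in\{j,j+1\}$ contribute $(w-2^j)(2^{j+1}-w)/2^{2j+1}\ge d/2^{j+2}$.
- The remaining factors contribute at least $1/4$.

Thus $f(w)\ge2^{j^2-12}d^2$, and it suffices to show that $2^{j^2}e^{-\lambda w}\ge1/4$. This is clear if $\lambda w\le1$. Otherwise $2^{j+1}>1/\lambda=2^{k-5}/k$, which implies $j\ge0.9k$ for large $k$. In that case $2^{j^2}\ge e^{k^2/2}\ge e^{\lambda w}$. ■

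**The tester.** We use the fact that equality to a given distribution over a domain of size $O(n)$ can be $\epsilon$-tested with $O(\sqrt n/\epsilon^2)$ samples [14]. Let $\theta=k^2/(4\lambda m)$, and let $C$ be a large constant. Each step uses fresh samples.

1. Compute $Z$, and reject if $Z>n$.
2. Let $\widehat P$ be the empirical distribution of $\lceil C\lambda m\rceil$ samples, and let $H=\{x:\widehat P(x)\ge\theta\}$. For $x\in H$, let $Q(x)$ be a power of two nearest to $\widehat P(x)$. Reject if $\sum_{x\in H}Q(x)>1$.
3. Merge $[n]\setminus H$ into one element, and extend $Q$ to a distribution by giving this element the remaining mass. Accept if and only if an $(\epsilon/4)$-tester with error probability $0.1$ declares the merged version of $P$ equal to $Q$.

The total number of samples is $O(\lambda m+\sqrt n/\epsilon^2)$, as required.

Since $\Pi_k^4\le n$, Eq. (3) gives $\mathrm{Var}[Z]=o(n^2)$. Since $C\lambda m\theta=\Theta(C\log n)$, the Chernoff bound shows that, with probability $1-o(1)$, every $x$ satisfies

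$$|\widehat P(x)-P(x)|\le0.1\cdot\max(P(x),\theta).$$

On this event, all elements outside $H$ are light, and $|\widehat P(x)-P(x)|\le P(x)/9$ for all $x\in H$.

**Completeness.** Let $P$ be dyadic. Then $f(w_x)=0$ unless $w_x\le1/2$, in which case $f(w_x)\le1/2$. So $\mathrm E[Z]\le n/2$, and Step 1 rejects with probability $o(1)$. On the foregoing event $Q$ agrees with $P$ on $H$. Hence the tester accepts with probability at least $0.9-o(1)$.

**Soundness.** Let $P$ be $\epsilon$-far from dyadic. If $\sum_{x\text{ light}}d(w_x)>\epsilon m/2$, then Claim 8 gives $\mathrm E[Z]\ge2^{-14}(2^{16}-1)n\ge3n$, and Step 1 rejects with probability $1-o(1)$.

Otherwise, we claim that $\sum_{x\in H}|P(x)-Q(x)|>\epsilon/2$ whenever all elements outside $H$ are light. This implies that Step 2 or Step 3 rejects with probability at least $0.9-o(1)$.

Suppose that the claim fails. Let $R(x)=Q(x)$ on $H$, and elsewhere let $m\cdot R(x)$ be a point of $S\cup\{0\}$ nearest to $w_x$. Then $\|P-R\|_1\le\epsilon$, and the positive values of $R$ are powers of two that do not exceed $1$. If $v$ is the least of these values, then $\sum_xR(x)-1$ is an integer multiple of $v$. Take an entry equal to $v$, double it if the sum is below $1$, and replace it by $0$ if the sum is above $1$.

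Repeating this operation moves the sum monotonically to $1$, without overshooting, in finitely many steps. The result is a dyadic distribution whose $\ell_1$-distance from the original $R$ is $|\sum_xR(x)-1|\le\epsilon$. Hence $P$ is $\epsilon$-close to dyadic, a contradiction. ■

### 2.3 The upper bound of Theorem 4

Now $\epsilon$ is fixed and $m\to\infty$. Set $k=k(m)$, $\lambda=8Bk/a_k=o(1)$, $\delta=\epsilon/6$ and $T=1000/\delta^2$. In this subsection, $x$ is *light* if $\lambda w_x\le2T$ and *heavy* otherwise. A light $x$ is *bad* if $d(w_x)>\delta w_x$.

We first show that $d(w)>\delta w$ implies $|A(w)|=\Omega(\delta^2)$. Suppose that $a_j<w<a_{j+1}$. The factors of $|A(w)|$ indexed by $j$ and $j+1$ are at least $\delta$ and $\delta/2$, respectively. By Claim 6, the other factors have product at least $\kappa^2\binom{2j}{j}/\binom{2j+2}{j+1}\ge\kappa^2/4$. If instead $w<1$, then the first factor is at least $\delta/2$ and the others have product at least $\kappa/2$.

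Consequently, there is $\tau=\Omega(\delta^5e^{-2T})$, independent of $m$, such that $\mathrm E[Z]\ge2\tau m$ whenever the bad elements have total probability above $\delta$.

**The tester.**

1. Compute $Z$, and reject if $Z>\tau m$. Let $H=\{x:N_x\ge T\}$.
2. Let $\widehat P$ be the empirical distribution of $\lceil\lambda m\rceil$ fresh samples. Accept if and only if some $(m,S)$-grained $Q$ over $[n]$ satisfies $\sum_{x\in H}|Q(x)-\widehat P(x)|\le\delta$.

By Eq. (3), $\mathrm{Var}[Z]=o(m^2)$. If the first sample has size at most $2\lambda m$, then $|H|\le2\lambda m/T$. Given such an $H$,

$$\mathrm E\sum_{x\in H}|\widehat P(x)-P(x)|\le\sum_{x\in H}\sqrt{\frac{P(x)}{\lambda m}}\le\sqrt{\frac2T}.$$

Also, by Chebyshev's inequality, each heavy element misses $H$ with probability at most $2/T$. By Markov's inequality, with probability at least $0.9$ we have both

$$\sum_{x\in H}|\widehat P(x)-P(x)|\le\delta\qquad\text{and}\qquad\sum_{x\notin H,\ x\text{ heavy}}P(x)\le\delta.\tag{4}$$

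**Completeness.** If $P$ is $(m,S)$-grained, then $\mathrm E[Z]=0$, and $Q=P$ satisfies the condition of Step 2 whenever Eq. (4) holds.

**Soundness.** If the bad elements have total probability above $\delta$, then Step 1 rejects with probability $1-o(1)$. Otherwise, suppose that Eq. (4) holds and that Step 2 finds a suitable $Q$. We show that $P$ is then $\epsilon$-close to the property.

Define new weights $r_x\in S\cup\{0\}$ as follows. On $H$, let $r_x=mQ(x)$. Outside $H$, let $r_x=0$ for heavy $x$, and let $r_x$ be a point of $S\cup\{0\}$ nearest to $w_x$ for light $x$. Then $\|w-r\|_1\le5\delta m$: the set $H$ contributes at most $2\delta m$, and the heavy, bad and remaining elements outside $H$ contribute at most $\delta m$ each.

It remains to make the total weight equal to $m$. While it exceeds $m$, reset weights outside $H$ to zero, one at a time. This succeeds because $\sum_{x\in H}r_x\le m$. Each such weight is at most $4T/\lambda$, which is below $\delta m$ for large $m$. Next, while the total is less than $m$, change a zero weight to $1$; a zero weight exists because $n\ge m$. These changes have total size at most $7\delta m$. So $P$ is within distance $6\delta=\epsilon$ of an $(m,S)$-grained distribution. ■

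## 3 Proof of the lower bounds

Both lower bounds come from one construction. Its no-instances have many elements of weight $3/4$, a value at distance at least $1/4$ from every integer and every power of two.

**Lemma 9** (main lemma): *For every regular $S$ there is $\gamma>0$ such that, for all sufficiently large $m$, there are random distributions $P_{\rm yes}$ and $P_{\rm no}$ over $[2m]$ with the following features.*

1. *$P_{\rm yes}$ is always $(m,S)$-grained. With probability $1-o(1)$, at least $\gamma m/2$ elements have weight $3/4$ in $P_{\rm no}$.*
2. *For some $s=\Omega(m\cdot k(m)/a_{k(m)})$, the laws of $\mathrm{Poi}(s)$ samples from $P_{\rm yes}$ and from $P_{\rm no}$, averaged over the choice of these distributions, are at distance at most $0.1$.*

In proving the lemma we use $k=k(m)+1$, so that $\Pi_k^4>m$ and $k\le a_k\le Bm^{1/4}$. We set $\lambda=ck/a_k$ and $s=\lambda m$, where $c\le(B+2)^{-2}$ is a small constant chosen at the end. No $O(\cdot)$ in the proof of the lemma depends on $c$.

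**The interlaced weights.** Let $z_1=3/4$ and $z_{2i}=a_i$. For large $i$, let

$$z_{2i-1}=a_i\cdot\left(\frac{2i-3}{2i-2}\right)^2,$$

and for the finitely many remaining $i\ge2$ let $z_{2i-1}=(a_{i-1}+a_i)/2$. For large $i$, both $j=2i-1$ and $j=2i$ satisfy $z_j/(j-2)^2=a_i/(2i-2)^2$. By regularity, $z_j/(j-2)^2$ is eventually non-decreasing, and $z_1<z_2<\cdots$. For $j\in[2k]$ and $t\ge1$, define

$$\ell_j=\prod_{i\in[2k]\setminus\{j\}}\left(1-\frac{z_j}{z_i}\right)^{-1},\qquad\varphi_t(z)=e^{-\lambda z}\frac{(\lambda z)^t}{t!},\qquad\Delta_t=\sum_{j=1}^{2k}\ell_j\varphi_t(z_j).$$

Note that $\ell_j$ is positive for odd $j$ and negative for even $j$, and that $\ell_1\ge1$.

**Claim 10** (the coefficients $\ell_j$):

1. *$|\ell_j|=O(z_j^{-2})$, uniformly in $j$ and $k$.*
2. *$\sum_j\ell_jz_j=0$.*
3. *$\sum_{t\ge1}\Delta_t^2/\varphi_t(a_k)\le e^k/(B^{4k}\,\Pi_k^4)$.*

**Proof:** Extending the product that defines $1/|\ell_j|$ to all $i\ne j$ can only decrease it. For $j\le2$, the extended product is a positive constant. For $j\ge3$, Claim 6 applied to $y_i=z_{i+2}$ shows that the factors with $i\ge3$ have product at least $\kappa^2$. Each of the two factors with $i\le2$ is at least $z_j\cdot(1/z_2-1/z_3)$. This proves Item 1.

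Let $W(z)=\prod_{i\le2k}(1-z/z_i)$. For every entire $\varphi$ with $\varphi(0)=0$, the function $\varphi(z)/(zW(z))$ has residue $-\ell_j\varphi(z_j)$ at $z_j$ and has no other poles. Integrating over a circle of radius $\rho>a_k$ gives

$$\left|\sum_j\ell_j\varphi(z_j)\right|\le\frac{\max_{|z|=\rho}|\varphi(z)|}{\min_{|z|=\rho}|W(z)|}.\tag{5}$$

Item 2 follows by taking $\varphi(z)=z$ and $\rho\to\infty$.

For Item 3, take $\rho=(B+1)a_k$. Since $z_{2i-1}<z_{2i}=a_i$, on this circle we have

$$|W(z)|\ge\prod_{i\le2k}\frac{Ba_k}{z_i}\ge B^{2k}\,\Pi_k^2,$$

whereas $|\varphi_t(z)|\le e^{\lambda\rho}(\lambda\rho)^t/t!$. By Eq. (5),

$$\sum_{t\ge1}\frac{\Delta_t^2}{\varphi_t(a_k)}\le\frac{e^{2\lambda\rho+\lambda a_k}}{B^{4k}\,\Pi_k^4}\sum_{t\ge0}\frac{(\lambda\rho^2/a_k)^t}{t!}=\frac{e^{(B+2)^2\lambda a_k}}{B^{4k}\,\Pi_k^4}.$$

Since $(B+2)^2\lambda a_k\le k$, Item 3 follows. ■

**The two distributions.** Let $J$ be the set of even indices in $[2k]$ in the case of $P_{\rm yes}$, and the set of odd indices in the case of $P_{\rm no}$. First create the *core* elements, using independent choices:

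- for each $j\in J$, create $\mathrm{Poi}(\gamma m|\ell_j|)$ elements of weight $z_j$;
- in both cases, also create $\mathrm{Poi}(\gamma m/a_k^2)$ elements of weight $a_k$.

Let $V$ be the total weight of the core. By Item 2 of Claim 10, $\mathrm E[V]$ is the same in both cases. By Item 1 and $\sum_j1/z_j<\infty$, we can fix a constant $\gamma\le1$ such that $\mathrm E[V]\le m/2$. Moreover,

$$\mathrm{Var}[V]=\gamma m\left(1+\sum_{j\in J}|\ell_j|z_j^2\right)=O(km),\tag{6}$$

so $\Pr[V>m]=o(1)$.

If $V\le m$, add $\lfloor m-V\rfloor$ *padding* elements of weight $1$, and put any leftover fractional weight on one more element. If $V>m$, discard the core and use $m$ elements of weight $1$. In either event there are at most $4m/3+1$ elements, and we give them uniformly random distinct labels in $[2m]$. All weights of $P_{\rm yes}$ are in $S$, and $\ell_1\ge1$, so Item 1 of Lemma 9 holds.

**Indistinguishability.** For $t\ge1$, let $F_t$ be the number of elements that occur exactly $t$ times in the sample. Because the labels are random, the law of the sample given $F=(F_t)_{t\ge1}$ is the same in both cases. It therefore suffices to compare the two laws of $F$.

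We first remove the dependence between the core and the padding. Condition on a core with $V\le m$ and on the numbers of occurrences of its elements. Let $b=\lfloor m-V\rfloor$ and $p=1-e^{-\lambda}\le\lambda$. The number of padding elements that occur in the sample is $\mathrm{Bin}(b,p)$. Their numbers of occurrences are independent copies of $\mathrm{Poi}(\lambda)$ conditioned on being positive.

In the *ideal experiment*, we always keep the core, ignore the fractional element, and replace $\mathrm{Bin}(b,p)$ by an independent $\mathrm{Poi}(up)$, where $u=m-\mathrm E[V]\ge m/2$. We bound the effect of this change using two standard facts. First, $\mathrm{Bin}(b,p)$ is $p$-close to $\mathrm{Poi}(bp)$ [2]. Second,

$$\mathrm{KL}\big(\mathrm{Poi}(\mu')\,\|\,\mathrm{Poi}(\mu)\big)=\mu'\ln\frac{\mu'}{\mu}-\mu'+\mu\le\frac{(\mu'-\mu)^2}{\mu}.\tag{7}$$

By Eq. (7) and Pinsker's inequality, $\mathrm{Poi}(bp)$ and $\mathrm{Poi}(up)$ are at distance at most $|b-u|\sqrt{\lambda/m}$. The fractional element occurs with probability at most $\lambda$. Averaging over the core and using Eq. (6), the real and ideal laws of $F$ are at distance at most

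$$\Pr[V>m]+2\lambda+\left(1+\sqrt{\mathrm{Var}[V]}\right)\sqrt{\lambda/m}\;=\;o(1)+O(\sqrt{\lambda k})\;=\;o(1)+O(\sqrt c),$$

where the last step uses $a_k=\Omega(k^2)$.

In the ideal experiment, Poisson thinning shows that the $F_t$'s are independent Poisson variables with means

$$\mu_t=\gamma m\sum_{j\in J}|\ell_j|\varphi_t(z_j)+\frac{\gamma m}{a_k^2}\varphi_t(a_k)+u\,\varphi_t(1).$$

The two cases differ by $\gamma m\Delta_t$, and in both of them $\mu_t\ge\gamma m\varphi_t(a_k)/a_k^2$. By Eq. (7) and Item 3 of Claim 10, the KL divergence between the two ideal laws is at most

$$\gamma m\,a_k^2\sum_{t\ge1}\frac{\Delta_t^2}{\varphi_t(a_k)}\le\frac{m}{\Pi_k^4}\cdot\frac{a_k^2\,e^k}{B^{4k}}\le\left(\frac e{B^2}\right)^k=o(1).$$

Here we used $\Pi_k^4>m$, $a_k\le B^k$ and $B\ge2$. The two real laws are thus at distance $o(1)+O(\sqrt c)$, which is at most $0.1$ for a small enough $c$. This proves Lemma 9. ■

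**The lower bound of Theorem 4.** With probability $1-o(1)$, the distribution $P_{\rm no}$ is at distance at least $\frac12\cdot\frac{\gamma m}2\cdot\frac1{4m}=\gamma/16$ from every $m$-grained distribution. For $\epsilon<\gamma/16$, an $\epsilon$-tester that uses at most $s/2$ samples would distinguish the two laws of Lemma 9 with gap at least $1/3-o(1)$, which is impossible. ■

**The lower bound of Theorem 3.** Take $S=\{1,2,4,\ldots\}$ and $\epsilon_0=\gamma/64$.

We start with the second term. Let $n'$ be the power of two in $(n/2,n]$. Paninski [11] showed that $\Omega(\sqrt{n'}/\epsilon^2)$ samples are needed to distinguish the uniform distribution on $[n']$ from a random distribution with probabilities $(1\pm4\epsilon)/n'$. The former is dyadic, and the latter is at distance at least $2\epsilon$ from every dyadic distribution. This gives $\Omega(\sqrt n/\epsilon^2)$, which suffices when $n$ is bounded or $\epsilon\le1/\sqrt n$.

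In the remaining case, let $m$ be the power of two in $(n/8,n/4]$, and let $\eta$ be the power of two in $(16\epsilon/\gamma,\,32\epsilon/\gamma]$. Multiply both distributions of Lemma 9 by $\eta$, and add fixed new elements with probabilities $1/2,1/4,\ldots,\eta$. There are $O(\log n)$ new elements, so the domain fits in $[n]$.

The yes-instance is dyadic. With probability $1-o(1)$, the no-instance is at distance at least $\eta\gamma/16>\epsilon$ from every dyadic distribution. A sample of size $\mathrm{Poi}(s/\eta)$ consists of $\mathrm{Poi}(s)$ samples of the original distribution, together with independent samples whose law is the same in both cases. Hence, since $k(m)=L+O(1)$, testing requires

$$\Omega(s/\eta)=\Omega\left(\frac{L}{2^L}\cdot\frac n\epsilon\right)$$

samples. ■

**Digest.** A non-negative function that vanishes on $S$ has double zeros there. Our function $f$ has constant size at small forbidden weights, and its double zeros at $a_1,\ldots,a_k$ make its estimator as large as roughly $\Pi_k^2$ when the sampling rate is about $k/a_k$. The tester therefore compares a signal of order $m$ with noise of order roughly $\sqrt m\cdot\Pi_k^2$. The lower bound meets the same factor $\Pi_k^2$ by placing one forbidden weight next to each allowed one. Both arguments balance at $\Pi_k^4\approx m$, which explains Eq. (1).

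Both arguments can also absorb losses of $2^{O(k)}$, at the cost of a constant factor in the sampling rate. This is why the bounds match up to a constant. Some hypothesis on $S$ is needed, since for the set of all positive integers the formula of Theorem 4 would give $m$ rather than $m/\log m$. We leave open a characterization that covers all sets, including those for which $a_{i+1}/a_i$ is unbounded.

## References

[1] Jinge Bao, Minbo Gao, and Penghui Yao. Optimal quantum junta testing. arXiv:2609.37926, 2026.

[2] Andrew D. Barbour and Peter Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, Vol. 95, pages 473–480, 1984.

[3] Tugkan Batu and Clément L. Canonne. Generalized uniformity testing. In *58th FOCS*, pages 880–889, 2017.

[4] Tugkan Batu, Lance Fortnow, Ronitt Rubinfeld, Warren D. Smith, and Patrick White. Testing that distributions are close. In *41st FOCS*, pages 259–269, 2000.

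[5] Clément L. Canonne, Sayantan Sen, and Joy Qiping Yang. Settling the complexity of testing grainedness of distributions, and application to uniformity testing in the Huge Object model. In *16th ITCS*, Article 26, 2025.

[6] Thomas M. Cover and Joy A. Thomas. *Elements of Information Theory*. Second edition, Wiley, 2006.

[7] Renato Ferreira Pinto Jr. and Nathaniel Harms. Testing support size more efficiently than learning histograms. In *57th STOC*, pages 995–1006, 2025.

[8] Oded Goldreich. The uniform distribution is complete with respect to testing identity to a fixed distribution. *ECCC*, TR16-015, 2016.

[9] Oded Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

[10] Oded Goldreich and Dana Ron. A lower bound on the complexity of testing grained distributions. *Computational Complexity*, 2023. Also *ECCC*, TR21-129.

[11] Liam Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, Vol. 54 (10), pages 4750–4755, 2008.

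[12] Sofya Raskhodnikova, Dana Ron, Amir Shpilka, and Adam Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, Vol. 39 (3), pages 813–842, 2009.

[13] Gregory Valiant and Paul Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *43rd STOC*, pages 685–694, 2011.

[14] Gregory Valiant and Paul Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, Vol. 46 (1), pages 429–455, 2017.

[15] Paul Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, Vol. 40 (6), pages 1927–1968, 2011.

[16] Qisheng Wang. Optimal support size testing. arXiv:2610.18723, 2026.

[17] Yihong Wu and Pengkun Yang. Sample complexity of the distinct elements problem. *Mathematical Statistics and Learning*, Vol. 1, 2018. Also arXiv:1612.03375.

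[18] Yihong Wu and Pengkun Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, Vol. 47 (2), pages 857–883, 2019.

## Appendix A: Proof of Claim 6

Since $\sum_i1/y_i<\infty$, both products are positive for every $j$, and it suffices to consider large $j$. For $y_i=i^2$, factoring $j^2-i^2=(j-i)(j+i)$ gives

$$\prod_{i<j}\left(\frac{j^2}{i^2}-1\right)=\frac{(2j-1)!}{j!\,(j-1)!}=\frac12\binom{2j}j$$

and

$$\prod_{i>j}\left(1-\frac{j^2}{i^2}\right)=\lim_{N\to\infty}\frac{(N-j)!\,(N+j)!}{(N!)^2}\cdot\frac{(j!)^2}{(2j)!}=\binom{2j}j^{-1}.$$

In general, suppose that $y_i/i^2$ is non-decreasing for $i\ge i_0$, and let $j\ge i_0$. Then $y_j/y_i\ge j^2/i^2$ for $i_0\le i<j$, and $y_j/y_i\le j^2/i^2$ for $i>j$. So each factor with $i\ge i_0$ is at least the corresponding factor for the squares. Each of the finitely many factors with $i<i_0$ is $\Omega(j^2)$ for large $j$, and hence is at least a constant times the corresponding factor. ■

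## Appendix B: Deriving Corollary 5

**Item 1.** It suffices to find a regular subset $S'=\{a_1'<a_2'<\cdots\}$ of $S$ with $a_i'=\Theta(i^2)$. Indeed, regularity gives $\Pi_k=\Omega(k^k/k!)=2^{\Omega(k)}$ for $S'$, so $k(m)=O(\log m)$, and Lemma 9 holds with $s=\Omega(m/\log m)$. Its yes-instances are $(m,S)$-grained, and with probability $1-o(1)$ its no-instances are $\Omega(1)$-far from all $m$-grained distributions. The generic bound matches the resulting lower bound.

For $\alpha=2$, take $a_1'=1$ and $a_i'=4(i-1)^2$ for $i\ge2$.

For $1\le\alpha<2$, take $a_1'=1$ and $a_2'=\lfloor2^\alpha\rfloor$. For $i\ge2$, let $a_{i+1}'$ be the least member of $S$ that is at least $a_i'\cdot i^2/(i-1)^2$. Then $a_i'/(i-1)^2$ is non-decreasing. The gaps of $S$ near $y$ have size $O(y^{1-1/\alpha})$, so step $i$ increases this ratio by a factor of $1+O(i^{-2/\alpha})$. Since $2/\alpha>1$, the ratio stays bounded. Thus $a_i'=\Theta(i^2)$ and $S'$ is regular.

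**Item 2.** Here $a_{i+1}/a_i=1+\alpha/i+O(i^{-2})$, which eventually exceeds $i^2/(i-1)^2$, so $S$ is regular. Also, $\ln\Pi_k=\alpha\ln(k^k/k!)+O(1)=\Theta(k)$. Hence $k=k(m)=\Theta(\log m)$ and $k/a_k=\Theta((\log m)^{1-\alpha})$, and Theorem 4 applies.

**Item 3.** For some fixed integer $i_1$ and all large $i$, we have $a_i=\lfloor2^{(i+i_1)^\beta}\rfloor$. Thus $a_{i+1}/a_i=1+\Theta(i^{\beta-1})$, and $S$ is regular. Since $\log\Pi_k=\Theta(k^{1+\beta})$, we get $k=k(m)=\Theta((\log m)^{1/(1+\beta)})$. Hence $\log(a_k/k)=\Theta((\log m)^{\beta/(1+\beta)})$, and Theorem 4 applies. ■
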